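# The number of alternations needed in separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** A splitting method for a two-block convex program works on one block at a time. We determine, up to logarithmic factors, how often it must change blocks when the two functions are accessed through oracles. Let $m$ be the number of coupling constraints. Under compactness and a Slater condition, an inexact prediction-correction method reaches accuracy $\varepsilon$ with $O(\sqrt m\,\ln(m/\varepsilon))$ alternations and polynomially many oracle calls. The main result is a nearly matching lower bound. For $\varepsilon\le m^{-5}$, every randomized method with at most $Q$ calls needs $\Omega\big(\sqrt m\,\ln(1/\varepsilon)/(\ln m\sqrt{\ln(mQ)})\big)$ alternations, provided that $m/\ln(mQ)$ exceeds an absolute constant. This holds even if each call solves an arbitrary convex subproblem of one block exactly. For smooth strongly convex blocks with large condition number $\kappa$, the corresponding order at high accuracy is $\min\{\sqrt\kappa,\sqrt m\}\ln(1/\varepsilon)$.

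**Keywords:** Separable convex programming; Alternating direction method; Inexact subproblem; Oracle complexity; Lower bound

(2020 MSC 90C25, 90C60, 65K05)

## 1 Introduction

This paper concerns the separable convex program

$$\min\ \theta_1(x)+\theta_2(y),\quad \text{s.t. } Ax-y=0,\ x\in X,\ y\in Y, \tag{1}$$

where $X\subset\mathbf R^n$ and $Y\subset \mathbf R^m$ are closed convex sets, $A\in\mathbf R^{m\times n}$, and $\theta_1,\theta_2$ are closed proper convex functions. The alternating direction method [2] treats the two blocks in turn:

$$\begin{cases}x^{k+1}\in\operatorname{argmin}_{x\in X}\{\theta_1(x)-(\lambda^k)^TAx+\frac\beta2\|Ax-y^k\|^2\},\\ y^{k+1}=\operatorname{argmin}_{y\in Y}\{\theta_2(y)+(\lambda^k)^Ty+\frac\beta2\|Ax^{k+1}-y\|^2\},\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-y^{k+1}).\end{cases}$$

He *et al.* [3] replaced both minimizations by projection steps and a correction. Chen, Li and Zhang [1] kept the first subproblem exact, treated the second by a projection step, and observed fewer iterations than for the method of [3]. Their comparison raises a general question: how few alternations can be achieved by doing more work inside the blocks?

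To make the question precise, regard $A$, $X$ and $Y$ as known. In a *call* to block $i$, a method submits any closed proper convex function $\phi$. It receives a minimizer of $\theta_i+\phi$, if one exists, together with the value of $\theta_i$ there and its gradient when defined. Calls thus include function and gradient evaluations, and exact subproblems with arbitrary penalties, metrics and constraints.

A *visit* is a maximal run of consecutive calls to the same block. Calls within a visit may be adaptive. Memory, randomization and all other computation are unrestricted. Each of the methods above uses two visits per iteration.

Consider $A=I$, with $X=Y$ the unit ball and each $\theta_i$ varying by at most $1$ on it. Let $N$ be the least number of visits with which a method making at most $Q$ calls can guarantee objective error $\varepsilon$ with probability $2/3$. We prove that there is an absolute constant $C$ such that

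$$\frac{\sqrt m\,\ln(1/\varepsilon)}{C\ln m\sqrt{\ln(mQ)}}\le N\le C\sqrt m\,\ln(1/\varepsilon) \tag{2}$$

whenever $m\ge2$, $\varepsilon\le m^{-5}$ and

$$(m\ln(1/\varepsilon))^{C}\le Q\le e^{m/C}. \tag{3}$$

So the iteration bound familiar from interior-point methods is, up to the logarithms in (2), the true cost of decomposition in this model. For $A=I$ the upper bound uses function values only. Exact subproblem solutions can therefore save at most these logarithmic factors in the number of visits.

Several earlier results are related. Cutting-plane schemes need $O(m\ln(1/\varepsilon))$ exchanges, see Tsitsiklis and Luo [5]. Arjevani and Shamir [6] proved that $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ rounds are necessary at condition number $\kappa$, under a span restriction on the method. A span restriction is also used for saddle problems in [7]. Woodworth and Srebro [8] treated unrestricted randomized methods with proximal oracles, but they counted calls and let the dimension grow with $1/\varepsilon$.

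The closest work is on parallel minimization of one nonsmooth function. Nemirovski [9] obtained a lower bound of about $m^{1/3}$ rounds, and Bubeck *et al.* [10] raised it to about $\sqrt m$. There the calls of a round are nonadaptive first-order calls, and the bounds have no factor $\ln(1/\varepsilon)$. We borrow the hidden random chain from [9], the idea of neutralizing long probes in unexplored directions from the wall function of [10], and the use of successive scales from [11]. The new ingredient is a chain built inside the reflected resolvents. It withstands adaptive exact subproblems and can be nested indefinitely in a fixed dimension.

The upper bound combines known tools. It is an interior-point decomposition in the spirit of [12, 13], implemented through the connection between simulated annealing and the entropic barrier [14–16].

Section 2 collects the tools and assumptions. Section 3 describes the method and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes.

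## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_H^2=u^THu$, and $P_\Omega$ for the projection onto a closed convex set $\Omega$. The closed ball with center $u$ and radius $s$ is $B(u,s)$, and $B=B(0,1)\subset\mathbf R^m$. The oscillation of a function on a set is its supremum minus its infimum.

For a bounded closed convex function $V$ on a convex body $\Omega\subset\mathbf R^m$, let $\pi_V$ be the probability measure on $\Omega$ with density proportional to $e^{-V}$. The next two lemmas are known.

**Lemma 2.1** Let $Z$ be a nonconstant affine function with mean $0$ and variance $\sigma^2$ under $\pi_V$. Then, with an absolute constant $C_0$,

(a) $|\mathbf EZ^3|\le2\sigma^3$ and $\mathbf EZ^4\le C_0^2\sigma^4$ (Refs. [16, 17]);

(b) $\Pr(Z\ge\sigma/4)\ge 1/e-1/4>1/10$ (Ref. [17]);

(c) $\mathbf EV\le\min V+m$ and $\operatorname{Var}V\le m$ (Ref. [19]).

**Lemma 2.2** (Refs. [17, 18]) Let $\Omega\subset B$ be given and contain a ball of radius $\delta$. Let $V$ have oscillation at most $M$, where $M\ge2$. A point whose law is within total variation distance $\zeta$ of $\pi_V$ can be generated from a number of values of $V$ that is polynomial in $m$, $\ln(M/\delta)$ and $1/\zeta$.

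Let $\bar x$ and $\Sigma$ be the mean and covariance of $\pi_V$, and fix $\eta=10^{-3}$. By Lemma 2.1(a) and Chebyshev's inequality, polynomially many such samples give estimates $\tilde x$ and $S$ satisfying

$$\|\tilde x-\bar x\|_{\Sigma^{-1}}\le\eta,\qquad(1-\eta)\Sigma\preceq S\preceq(1+\eta)\Sigma \tag{4}$$

with probability at least $1-\zeta$.

We also need the standard description of a convex function by its reflected resolvent.

**Lemma 2.3** Let $\Psi:\mathbf R^m\to\mathbf R$ have a $q$-Lipschitz gradient, $q<1$. Put $F=\frac14\|\cdot\|^2+\frac12\Psi$ and $\theta=F^*-\frac12\|\cdot\|^2$. Then $\theta$ is $\frac{1-q}{1+q}$-strongly convex and $\nabla\theta$ is $\frac{1+q}{1-q}$-Lipschitz. The map $u\mapsto x=\frac12(u+\nabla\Psi(u))$ is a bijection, and

$$\nabla\theta(x)=u-x=x-\nabla\Psi(u),\qquad\theta(x)=x^Tu-F(u)-\tfrac12\|x\|^2. \tag{5}$$

**Proof** The function $F$ is $\frac{1-q}2$-strongly convex and has a $\frac{1+q}2$-Lipschitz gradient. The assertions follow by conjugation, since $x=\nabla F(u)$. ∎

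The following assumptions are in force in Sections 3 and 4.

**Assumption 1** The sets $X$ and $Y$ are compact. The functions $\theta_1$ and $\theta_2$ are finite, with oscillation at most $1$, on $X$ and $Y$ respectively.

**Assumption 2** The sets $AX$ and $Y$ lie in $B$, and $AX\cap Y$ contains a ball of radius $\delta>0$.

## 3 Method for solving (1)

The function $w\mapsto\min\{\theta_1(x):x\in X,\ Ax=w\}$ is closed and convex on $AX$, with oscillation at most $1$. One call gives its value and a minimizer. We may therefore replace $(\theta_1,X)$ by this function and $AX$, and assume $A=I$. As in [1], only the first block then requires exact subproblems.

For $\beta\ge0$ and $\lambda\in\mathbf R^m$, put

$$V_1(x)=\beta\theta_1(x)-\lambda^Tx\ \text{ on }X,\qquad V_2(y)=\beta\theta_2(y)+\lambda^Ty\ \text{ on }Y,$$

$$G_\beta(\lambda)=\ln\int_Xe^{-V_1}+\ln\int_Ye^{-V_2}.$$

Let $(\bar x,\Sigma_1)$ and $(\bar y,\Sigma_2)$ be the means and covariances of $\pi_{V_1}$ and $\pi_{V_2}$. Then $\nabla G_\beta=\bar x-\bar y$ and $H:=\nabla^2G_\beta=\Sigma_1+\Sigma_2$. We measure the disagreement between the blocks by

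$$\nu(\beta,\lambda)=\|\bar x-\bar y\|_{H^{-1}}.$$

By Assumption 2, $G_0(\lambda)\ge2\ln\int_{\delta B}e^{\lambda^Tu}\,du$, so $G_0$ has a minimizer. Finding it requires no calls. Fix a constant $c\in(0,1/50]$ with $e^{C_0c}\le2$.

**Algorithm 3.1**

Step 0. Given $\varepsilon\in(0,1/2]$, let $\lambda^0$ minimize $G_0$. Set $\beta_0=c$ and $k=0$.

Step 1. Visit block 1 and obtain estimates $(\tilde x,S_1)$ as in (4) for $\pi_{V_1}$ at $(\beta_k,\lambda^k)$.

Step 2. Visit block 2 and obtain estimates $(\tilde y,S_2)$ for $\pi_{V_2}$ in the same way.

Step 3. Set

$$d=-(S_1+S_2)^{-1}(\tilde x-\tilde y),\qquad z^k=\tilde x+S_1d=\tilde y-S_2d.$$

Step 4. If $\beta_k\ge20m/\varepsilon$, return $x=y=z^k$.

Step 5. Set

$$(\beta_{k+1},\lambda^{k+1})=\Big(1+\frac c{\sqrt m}\Big)(\beta_k,\lambda^k+d),$$

increase $k$ by one and go to Step 1.

## 4 Convergence

**Lemma 4.1** Suppose that $\nu(\beta_k,\lambda^k)\le0.1$ and that (4) holds in both blocks. Then $\|d\|_H\le0.103$ and $\nu(\beta_k,\lambda^k+d)\le0.02$.

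**Proof** Put $g=\bar x-\bar y$. By (4),

$$\|g+Hd\|_{H^{-1}}\le2\eta+\frac\eta{1-\eta}(0.1+2\eta)\le3\eta.$$

Hence $b:=\|d\|_H\le0.103$. By Lemma 2.1(a), $G_{\beta_k}$ is self-concordant, so that [4]

$$(1-tb)^2H\preceq\nabla^2G_{\beta_k}(\lambda^k+td)\preceq(1-tb)^{-2}H,\qquad0\le t\le1.$$

Integration gives $\|\nabla G_{\beta_k}(\lambda^k+d)-g-Hd\|_{H^{-1}}\le b^2/(1-b)$. Therefore

$$\nu(\beta_k,\lambda^k+d)\le\frac1{1-b}\Big(3\eta+\frac{b^2}{1-b}\Big)<0.02.\qquad∎$$

**Lemma 4.2** We have $\nu(\beta_0,\lambda^0)\le0.1$. Moreover, if $\nu(\beta,\lambda)\le0.02$, then $\nu\le0.1$ at $(1+c/\sqrt m)(\beta,\lambda)$.

**Proof** In both cases each potential moves along a segment $V+sU$, $0\le s\le h$, with $h\sqrt{\operatorname{Var}U}\le c$ throughout. In the first case we start from $\nu(0,\lambda^0)=0$, with $U=\theta_i$ and $h=c$. In the second, $U=V_i$ and $h=c/\sqrt m$, and Lemma 2.1(c) applies.

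Let $l$ be a linear function, with mean $\mu_s$ and variance $\sigma_s^2$ along the segment. Then

$$\frac{d\mu_s}{ds}=-\operatorname{Cov}(l,U),\qquad\frac{d\sigma_s^2}{ds}=-\operatorname{Cov}\big((l-\mu_s)^2,U\big).$$

The Cauchy–Schwarz inequality and Lemma 2.1(a) give $\sigma_0^2/2\le\sigma_s^2\le2\sigma_0^2$, and then $|\mu_h-\mu_0|\le\sqrt2c\sigma_0$. Adding the two blocks, $\bar x-\bar y$ changes by at most $2c$ in the norm of the initial $H^{-1}$, and the final Hessian is at least $H/2$. The final value of $\nu$ is thus at most $\sqrt2(0.02+2c)<0.1$. ∎

**Lemma 4.3** Under the hypotheses of Lemma 4.1, $z^k\in X\cap Y$ and

$$V_i(z^k)\le\min V_i+10m,\qquad i=1,2. \tag{6}$$

**Proof** We have $\|z^k-\bar x\|_{\Sigma_1^{-1}}\le\eta+(1+\eta)\|d\|_H<1/4$. By Lemma 2.1(c) and Markov's inequality, the closed convex set $\{x\in X:V_1(x)\le\min V_1+10m\}$ has probability at least $9/10$. If it did not contain $z^k$, a separating hyperplane and Lemma 2.1(b) would give its complement probability greater than $1/10$. The second block is treated identically. ∎

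**Theorem 4.4** Under Assumptions 1 and 2, Algorithm 3.1 can be implemented with $O(\sqrt m\,\ln(m/\varepsilon))$ visits and a number of calls polynomial in $m$ and $\ln(1/(\varepsilon\delta))$. With probability at least $2/3$, it returns a feasible point of (1) with objective error at most $\varepsilon$.

**Proof** The number of iterations is a fixed number $k_*=O(\sqrt m\,\ln(m/\varepsilon))$. As long as all previous estimates satisfy (4), Lemmas 4.1 and 4.2 give $\nu(\beta_k,\lambda^k)\le0.1$.

This inequality bounds $\lambda^k$. Apply (6) with exact moments, and let $B(z_0,\delta)\subset X\cap Y$. For $\lambda^k\ne0$, bound $\min V_1$ and $\min V_2$ by their values at $z_0+\delta\lambda^k/\|\lambda^k\|$ and $z_0-\delta\lambda^k/\|\lambda^k\|$, respectively. Adding the two inequalities yields

$$\delta\|\lambda^k\|\le\beta_k+10m.$$

Since $\beta_k\le40m/\varepsilon$, both potentials have oscillation at most $M=150m/(\varepsilon\delta)$. Run each estimation with the polynomial call budget for this $M$ and for failure probability $1/(6k_*)$. All estimates then satisfy (4) with probability at least $2/3$.

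On that event, add the inequalities (6) at the last iteration and compare with an optimal point. The linear terms cancel, so the objective error is at most $20m/\beta_k\le\varepsilon$. One more call recovers $x$ when $A\ne I$. ∎

## 5 Lower bound

Let $\mathcal S(m,\kappa)$ be the class of problems (1) with $A=I$ and $X=Y=B$ that have the following two properties. Each $\theta_i$ is $\kappa^{-1/2}$-strongly convex on $\mathbf R^m$ with a $\kappa^{1/2}$-Lipschitz gradient. The unconstrained minimizer $x^*$ of $\theta_1+\theta_2$ lies in $B$.

We first construct one stage of a hard problem. Let $r\ge4$ be even, and let $v_0,\dots,v_r\in\mathbf R^m$ be orthonormal. Put

$$\tau=\frac1{10r},\qquad a_j=1-5\tau j\in[\tfrac12,1]\quad(0\le j\le r),\qquad e_j^\pm=\frac{v_{j-1}\pm v_j}{\sqrt2}\quad(1\le j\le r).$$

Let $J_1$ and $J_2$ consist of the odd and the even numbers in $\{1,\dots,r\}$. For $J\subset J_1$ or $J\subset J_2$, the set $E_J=\{e_j^\pm:j\in J\}$ is orthonormal and has at most $r$ elements. Define

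$$\Omega_J=\{g\in B:|e^Tg|\le\tau\text{ for all }e\in E_J\},\qquad D_J(u)=\max_{g\in\Omega_J}\{g^Tu-\tfrac12\|g\|^2\}.$$

Then $D_J\ge0$ and $\nabla D_J=P_{\Omega_J}$. With $h_j(s)=\int_0^s\min\{\max\{t,0\},a_j\}\,dt$, set

$$p_e(u)=|e^Tu|-\tau(1+D_J(u)),\qquad\Phi_J(u)=\sum_{j\in J}\Big[h_j\big(p_{e_j^+}(u)\big)-h_j\big(p_{e_j^-}(u)\big)\Big]. \tag{7}$$

The gradient of the $j$th term turns an input along $v_{j-1}$ into an output along $v_j$. The threshold $\tau(1+D_J)$ grows along unexplored directions but stays small near the solution.

**Lemma 5.1** Let $g=P_{\Omega_J}(u)$. There is a number $\omega\in[1,1+D_J(u)]$ such that

$$e^Tg=P_{[-\tau,\tau]}(e^Tu/\omega)\quad(e\in E_J),\qquad\xi^Tg=\xi^Tu/\omega\quad(\xi\perp E_J).$$

**Proof** Let $\omega-1\ge0$ be the Lagrange multiplier of the constraint $\frac12\|g\|^2\le\frac12$. The formulas are the optimality conditions, and they imply $g^Tu\ge\omega\|g\|^2$. If $\omega>1$, then $\|g\|=1$ and hence $D_J(u)\ge\omega-\frac12$. ∎

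**Lemma 5.2** The gradient of $\Phi_J$ is $(1+\tau/2)$-Lipschitz, and $\|\nabla\Phi_J\|\le\sqrt r+1/10$.

**Proof** The term of (7) belonging to $e$ vanishes near $\{u:e^Tu=0\}$. Thus $\Phi_J$ has a locally Lipschitz gradient. Put $g=P_{\Omega_J}(u)$ and $O=\{e\in E_J:p_e(u)>0\}$. For $e\in O$ we have $\nabla p_e=\pm e-\tau g$. Since $0\le h_j'\le1$, the bound on $\|\nabla\Phi_J\|$ follows.

It remains to bound the second derivative almost everywhere on each line. Let $\xi$ be the unit direction of the line, and let dots denote derivatives along it. Consider a point at which $g$ and all the functions $h_j'\circ p_{e_j^\pm}$ are differentiable along the line. If $e\notin O$, the corresponding function $h_j'\circ p_e$ takes its minimum value $0$ there, so this term contributes nothing. Hence

$$|\ddot\Phi_J|\le\sum_{e\in O}\dot p_e^{\,2}+r\tau|\dot g^T\xi|. \tag{8}$$

Let $\alpha_1$ and $\alpha_2$ be the norms of the components of $\xi$ in $\operatorname{span}O$ and in its orthogonal complement. By Lemma 5.1, $e^Tg$ is locally constant for $e\in O$, so $\dot g\perp O$. Firm nonexpansiveness of the projection gives $\|\dot g\|^2\le\dot g^T\xi\le\|\dot g\|\alpha_2$. Therefore $0\le\dot g^T\xi\le\alpha_2^2$.

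Also $|g^T\xi|\le\sqrt r\,\tau\alpha_1+\alpha_2$. By the triangle and Cauchy–Schwarz inequalities,

$$\sum_{e\in O}\dot p_e^{\,2}\le\big((1+r\tau^2)\alpha_1+\sqrt r\,\tau\alpha_2\big)^2\le\big((1+r\tau^2)^2+2r\tau^2\big)\Big(\alpha_1^2+\frac{\alpha_2^2}2\Big).$$

The first factor on the right is at most $1+5r\tau^2=1+\tau/2$. Since $r\tau=1/10$ and $\alpha_1^2+\alpha_2^2=1$, inequality (8) gives $|\ddot\Phi_J|\le1+\tau/2$. ∎

Next we localize the construction. Put $R=1000r^2$ and $\chi(u)=\chi_0(\|u\|/R)$. Here $\chi_0(s)$ equals $1$, $1-8(s-\frac12)^2$, $8(1-s)^2$ and $0$ on $[0,\frac12]$, $[\frac12,\frac34]$, $[\frac34,1]$ and $[1,\infty)$, respectively. Then $\|\nabla\chi\|\le4/R$ and $\nabla\chi$ is $16/R^2$-Lipschitz. Define

$$\psi_1(u)=(1-\tau)\chi(u)\Phi_{J_1}(u),\qquad\psi_2(u)=(1-\tau)\chi(u)\big(\Phi_{J_2}(u)+\sqrt2\,v_0^Tu\big).$$

Let $\psi_{i,t}$ be given by the same formulas with $J_i$ replaced by $\{j\in J_i:j\le t\}$. It depends only on $v_0,\dots,v_t$. Finally, with sums over $0\le j\le r$, put

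$$u_1=\sqrt2(1-\tau)\sum_{j\text{ even}}a_jv_j,\qquad u_2=\sqrt2(1-\tau)\sum_{j\text{ odd}}a_jv_j.$$

**Lemma 5.3** The functions $\psi_i$ and $\psi_{i,t}$ vanish outside $B(0,R)$ and have $q$-Lipschitz gradients, where $q=1-\tau/4$. On $B(u_i,\tau)$, all the quantities $p_e$ occurring in $\psi_i$ are positive. Moreover,

$$\nabla\psi_1=u_2\ \text{ on }B(u_1,\tau),\qquad\nabla\psi_2=u_1\ \text{ on }B(u_2,\tau). \tag{9}$$

**Proof** The function multiplied by $(1-\tau)\chi$ vanishes at $0$ and has gradient of norm at most $2\sqrt r$. Multiplication by $\chi$ thus raises the bound on its second derivatives by at most $48\sqrt r/R\le\tau/4$. The Lipschitz constant is at most $(1-\tau)(1+3\tau/4)\le q$.

Let $u\in B(u_i,\tau)$. Then $\|u\|<R/2$. We have

$$u_i=(1-\tau)\sum_{j\in J_i}a_{j-1}(e_j^++e_j^-),$$

apart from an additional multiple of $v_r$, of norm at most $1/\sqrt2$, when $i=1$. Hence $D_{J_i}(u)\le r\tau+1/\sqrt2+\tau<1$. For $j\in J_i$,

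$$(e_j^\pm)^Tu\ge(1-\tau)a_{j-1}-\tau\ge a_j+3\tau,$$

so $p_{e_j^\pm}(u)>a_j$. In this range $h_j$ is affine with slope $a_j$. The thresholds cancel, and the $j$th term of (7) equals $\sqrt2a_jv_j^Tu$. This proves (9). ∎

**Lemma 5.4** Let $t\in J_i$ with $t\le r-2$. Let $\Pi_t$ be the projection onto the orthogonal complement of $v_0,\dots,v_t$. If

$$|v_j^Tw|\le\frac\tau2\|\Pi_tw\|\qquad\text{for all }j>t, \tag{10}$$

then $\psi_i$ and $\psi_{i,t}$ have the same value and gradient at $w$, and $w\notin B(u_i,\tau)$.

**Proof** Let $J=\{j\in J_i:j\le t\}$, and take $g=P_{\Omega_J}(w)$ and $\omega$ from Lemma 5.1. Then $\Pi_tg=\Pi_tw/\omega$, so $\|\Pi_tw\|\le\omega$.

Each $j\in J_i\setminus J$ satisfies $j\ge t+2$. Thus $e=e_j^\pm$ lies in the range of $\Pi_t$, and (10) gives

$$|e^Tw|\le\tau\omega,\qquad|e^Tg|\le\tau.$$

Consequently $g\in\Omega_{J_i}\subset\Omega_J$. It follows that $D_{J_i}$ and $D_J$ have the same value and gradient at $w$.

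Since $\omega\le1+D_J(w)$, we also have $p_e(w)\le0$ for each of these $e$. The omitted terms of (7) therefore vanish at $w$, together with their gradients. Finally, $t+2\in J_i\setminus J$, so Lemma 5.3 shows that $w\notin B(u_i,\tau)$. ∎

**Theorem 5.5** Suppose that

$$K=\min\Big\{\sqrt\kappa,\ \sqrt{\frac m{\ln(20mQ)}}\Big\}\ge320,\qquad0<\varepsilon\le K^{-3}.$$

Consider a randomized method that makes at most $Q$ calls and at most $N$ visits. Suppose that on every problem in $\mathcal S(m,\kappa)$ it returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ with probability at least $2/3$. Then

$$N\ge\frac{K\ln(1/\varepsilon)}{1440\ln K}.$$

The conclusion still holds if success is required only on problems with $\|\nabla\theta_i\|\le2$ on $B$.

**Proof** Let $r$ be the largest even integer not exceeding $K/80$, and let $T=\lfloor\ln(1/\varepsilon)/(3\ln K)\rfloor$. Then $r\ge4$, $r-2\ge K/240$ and $T\ge\ln(1/\varepsilon)/(6\ln K)$. It suffices to prove $N\ge T(r-2)$.

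*(i) The random problem.* Draw $T$ independent uniformly distributed orthonormal frames $(v_0^\ell,\dots,v_r^\ell)$, $0\le\ell<T$. Let $\psi_i^\ell$ and $u_i^\ell$ be the objects built from frame $\ell$. Put

$$\rho=\frac\tau R=\frac1{10^4r^3}\ge K^{-3},\qquad s_\ell=\frac{\rho^\ell}R,\qquad c_i^0=0,\qquad c_i^{\ell+1}=c_i^\ell+s_\ell u_i^\ell,$$

$$\Psi_i(u)=\sum_{\ell=0}^{T-1}s_\ell^2\,\psi_i^\ell\Big(\frac{u-c_i^\ell}{s_\ell}\Big). \tag{11}$$

The balls $B_i^\ell=B(c_i^\ell,\rho^\ell)$ are nested, and $B_i^0=B$. By Lemma 5.3, term $\ell$ of (11) vanishes outside $B_i^\ell$. It is affine on $B_i^{\ell+1}$, because $s_\ell\tau=\rho^{\ell+1}$. At almost every point of any line, at most one term therefore has a nonzero second derivative. Hence $\nabla\Psi_i$ is $q$-Lipschitz.

Define $\theta_i$ from $\Psi_i$ by Lemma 2.3. Since $\frac{1+q}{1-q}\le80r\le\sqrt\kappa$, it has the required convexity and smoothness. By (9), $\nabla\Psi_1(c_1^T)=c_2^T$ and $\nabla\Psi_2(c_2^T)=c_1^T$, where the superscript is the stage index. Thus (5) gives $\nabla\theta_1(x^*)+\nabla\theta_2(x^*)=0$ at

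$$x^*=\tfrac12(c_1^T+c_2^T)=\tfrac12\sum_{\ell=0}^{T-1}s_\ell(u_1^\ell+u_2^\ell)\in B. \tag{12}$$

The problem therefore belongs to $\mathcal S(m,\kappa)$. Also $\|\nabla\Psi_i\|\le1$, since this gradient is $1$-Lipschitz and vanishes outside $B$. By (5), $\|\nabla\theta_i\|\le2$ on $B$.

*(ii) A simulated run.* Suppose that $N<T(r-2)$, and fix the random choices of the method. After inserting an empty first visit if necessary, the odd-numbered visits go to block 1 and the even-numbered visits go to block 2. Write the number of a visit as

$$\ell(r-2)+t,\qquad0\le\ell<T,\quad1\le t\le r-2.$$

As $r$ is even, the visited block $i$ satisfies $t\in J_i$.

In the simulated run, this visit is answered with a truncated version of (11). We keep the terms before $\ell$, replace $\psi_i^\ell$ by $\psi_{i,t}^\ell$, and delete all later terms. The truncated sum again has a $q$-Lipschitz gradient, so Lemma 2.3 turns it into a strongly convex function $\tilde\theta_i$. The run is stopped if it would exceed either budget.

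Up to the end of this visit, the simulated run depends only on the frames before $\ell$ and on $v_0^\ell,\dots,v_t^\ell$. For a call in this visit with answer $x$, put

$$u=x+\nabla\tilde\theta_i(x),\qquad w=(u-c_i^\ell)/s_\ell.$$

Given the vectors just listed, $w$ is fixed. Each $v_j^\ell$ with $j>t$ is then uniform on the unit sphere of the range of $\Pi_t$, which has dimension at least $m/2$.

A uniform unit vector $v$ in dimension $n'$ satisfies $\Pr(|v^T\xi|>s\|\xi\|)\le2e^{-n's^2/2}$ for each fixed $\xi$ [20]. A union bound shows that (10) holds at every call of the simulated run, except with probability

$$2Qr\exp\Big(-\frac m{1600r^2}\Big)\le\frac1{10}.$$

*(iii) Comparison with the true run.* Suppose that (10) holds at a call. By Lemma 5.4, the full and truncated versions of term $\ell$ have the same value and gradient at $u$. The same lemma gives $u\notin B_i^{\ell+1}$, so all later terms vanish near $u$.

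By (5), $\theta_i$ and $\tilde\theta_i$ have the same value and gradient at $x$. The minimizer of $\theta_i+\phi$ is the unique point with $-\nabla\theta_i(x)\in\partial\phi(x)$. Hence the true answer equals the simulated answer. By induction over the calls, the two runs coincide with probability at least $9/10$.

*(iv) The output.* The simulated output does not depend on $v_r^{T-1}$. Changing the sign of this vector preserves the distribution of the frames. By (12), it moves $x^*$ by

$$\frac{(1-\tau)s_{T-1}}{\sqrt2}>2\tau s_{T-1}=2\rho^T\ge2\varepsilon.$$

The simulated output is thus within $\varepsilon$ of $x^*$ with probability at most $1/2$. The true run succeeds with probability at most $1/2+1/10<2/3$. Averaging over the random choices of the method gives a contradiction. ∎

**Corollary 5.6** There is an absolute constant $C$ with the following property. Let $m\ge2$ and let $Q$ satisfy (3).

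(a) For problems with $A=I$ and $X=Y=B$ satisfying Assumption 1, and objective error $\varepsilon\le m^{-5}$, the optimal number of visits satisfies (2).

(b) For the class $\mathcal S(m,\kappa)$ with $\kappa\ge320^2$, and distance $\varepsilon\le(m\kappa)^{-2}$ to the solution, the optimal number of visits satisfies (2) with $\sqrt m$ replaced by $\min\{\sqrt\kappa,\sqrt m\}$.

**Proof** For large $C$, condition (3) implies $m/\ln(20mQ)\ge320^2$, and it covers the calls used by the methods below.

(a) The upper bound is Theorem 4.4 with $\delta=1$. For the lower bound, take the problems of Theorem 5.5 with $\kappa=m$ and divide both functions by $4$. Assumption 1 then holds. By strong convexity, objective error $\varepsilon$ implies

$$\|\hat x-x^*\|\le(4\sqrt m\,\varepsilon)^{1/2}\le\varepsilon^{1/3}\le K^{-3}.$$

Apply Theorem 5.5 with accuracy $\varepsilon^{1/3}$.

(b) The lower bound is Theorem 5.5. The accelerated gradient method [4] applied to $\theta_1+\theta_2$ uses $O(\sqrt\kappa\ln(\kappa/\varepsilon))$ visits and calls, which settles the case $\kappa\le m$.

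If $\kappa>m$, move the linear function $x\mapsto\nabla\theta_1(0)^Tx$ from $\theta_1$ to $\theta_2$. Since $\|x^*\|\le1$, both functions then have oscillation at most $6\sqrt\kappa$ on $B$. Divide them by $6\sqrt\kappa$ and apply Theorem 4.4 with accuracy $\varepsilon^2/(6\kappa)$. This gives distance at most $\varepsilon$ in $O(\sqrt m\,\ln(m\kappa/\varepsilon))$ visits. ∎

## 6 Conclusions

In the ranges of Corollary 5.6, a two-block convex program needs about $\sqrt m\,\ln(1/\varepsilon)$ alternations. A smooth strongly convex one needs about $\min\{\sqrt\kappa,\sqrt m\}\ln(1/\varepsilon)$. These orders hold up to the factor $\ln m\sqrt{\ln(mQ)}$. They are the same whether both subproblems are solved exactly, one is solved exactly as in [1], or neither is.

The lower bound concerns oracle access, so it does not apply to methods that read explicit formulas for the functions. Algorithm 3.1 establishes the attainable number of visits, but its sampling cost is high and no practical advantage is claimed for it. The lower bound also covers structured monotone variational inequalities with operator and resolvent evaluations, since the gradients of the hard functions are monotone. Whether the upper bound extends to those problems is left open.
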